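\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Exponential Convergence Rates and Exponentially Long Transients in Primal-Dual Load-side Frequency Control with Nonsmooth Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed primal-dual controllers can restore frequency at minimum cost under nonsmooth costs and line limits. This paper determines how their speed depends on the grid. We consider linearized networks, costs that are smooth and strongly convex up to a piecewise linear term, and a class of dissipative controllers containing the distributed proximal primal-dual (DPPD) algorithm. All such controllers converge exponentially. On every network, their worst-case time constant is the square of a quantity called the price leverage, up to factors polynomial in the network size, the susceptance ratio, the cost curvature and the dissipativity constant. The leverage is $\sqrt n$ on radial networks with $n$ buses and at most $n$ times the number of spanning trees under unit reactances, and it is exponential on a chain of triangles. On that chain, the known $1/\sqrt t$ rate of DPPD cannot be improved to a higher power with polynomial constants. Finally, when the $l_1$ cost coefficients are exponentially spread, one small step forces a load to swing across its range $2^{\Omega(n)}$ times under every controller with a polynomial dissipativity constant.
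\end{abstract}

\section{Introduction}
Optimal load control (OLC) merges frequency regulation with economic dispatch. Controllable loads remove a power imbalance at least cost while respecting their own capacities and the thermal limits of the lines. The usual design is a primal-dual flow in which neighboring buses exchange prices and virtual phase angles \cite{zhao,mallada,chen}. Storage and tiered tariffs make the costs nonsmooth. This case is treated by projected output feedback in \cite{zwang}, and by the distributed proximal primal-dual (DPPD) algorithm of Wang, Liu, Cao and Chow \cite{dppd}. Since these controllers are meant to run in real time, one needs to know how long they take to settle on a given grid.

Existing answers are of three kinds. The first concerns OLC itself. Global exponential convergence is proved in \cite{chen} for smooth costs without capacity or line limits. With limits and nonsmooth costs, \cite{dppd} obtains an $O(1/\sqrt t)$ estimate and leaves a linear rate open. The second concerns general primal-dual flows. Exponential stability holds under rank conditions \cite{qu,dhingra}, and semi-globally for polyhedral nonsmooth terms \cite{ozaslan}. The latter rate contains a Hoffman constant, whose size for a power network is not known from that work. The third concerns discrete algorithms for linear programs, for which upper bounds are available under total unimodularity \cite{hinder} or in terms of circuit imbalances \cite{cole}. These results suggest that an exponential rate exists. They do not give its value on a given grid, or show whether another controller of the same kind could do much better.

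This paper settles both questions, up to polynomial factors, for the linearized model and the costs of Assumption 1 below. We work with a class of $K$-dissipative controllers. Under a mild separation condition on the cost breakpoints, it contains DPPD and a variant driven by the physical swing equations, with $K$ polynomial in the data. The contributions are as follows.

1) Every controller in the class converges exponentially. On \emph{each} network the worst-case time constant is $\chi^2$ up to polynomial factors, where $\chi$ measures how far nodal prices can exceed the prices at the marginal loads (Theorem \ref{th:rate}). We show that $\chi=\sqrt n$ on radial networks. For integer reactances, $\chi$ is at most $n$ times a weighted count of spanning trees, and this bound is attained within a factor $O(n)$.

2) On a chain of identical triangles with small integer data, the residual is still at least $1/\sqrt t$, up to logarithmic factors, at a time exponential in $n$, provided $K$ is polynomial (Theorem \ref{th:sqrt}). Thus the exponent $1/2$ in \cite{dppd} cannot be improved with polynomial constants.

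3) On a similar chain with exponentially spread $l_1$ coefficients, one small step makes a load cross almost its whole range $2^{\Omega(n)}$ times, again for polynomial $K$ (Theorem \ref{th:swing}). This bounds the length of the trajectory, so running the controller faster does not help.

The error bound behind the first result uses the conformal decomposition of \cite{rock}, as does \cite{cole}. The third construction follows the idea of the Klee--Minty cube \cite{km} and of exponential parametric solution paths \cite{gjm}. Its cells are versions of the familiar three-bus examples of nodal pricing \cite{wu}. What is added here is a realization in a grid with unit susceptances, and a proof that the closed-loop dynamics must follow the long path.

Section II collects preliminaries. Section III states the problem and defines $\chi$. Section IV describes the controllers, Section V proves the rate bounds, and Section VI analyzes the chains. Section VII concludes.

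\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\mathcal P_{\mathcal X}$ is the projection on $\mathcal X$, and $L^\dagger$ is the pseudoinverse of $L$. The subvector of $\mu$ indexed by $\cF$ is $\mu_\cF$. We write $a\lesssim b$ if $a$ is at most $b$ times a fixed polynomial in the parameters listed in the statement being proved. Constants in $O(\cdot)$ are absolute.

\section{Preliminaries}
\subsection{Convex Analysis}
Let $h$ be a closed proper convex function on $\R$. Its subdifferential $\partial h$ is monotone, and its range is an interval. Hence, if $y\in\partial h(x)$ and $y'\in\partial h(x')$, every number strictly between $y$ and $y'$ is a subgradient at some point between $x$ and $x'$. The proximal operator is $\mathbf{prox}_h=(I+\partial h)^{-1}$.

\subsection{Elementary Vectors}
A nonzero vector of a subspace $Y\subseteq\R^N$ is \emph{elementary} if its support is minimal under inclusion. A vector $g$ \emph{conforms} to $y$ if $g_jy_j>0$ whenever $g_j\ne0$. Every $y\in Y$ is a sum of at most $N$ elementary vectors conforming to $y$ \cite{rock}.

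Suppose that $Y$ is the row space of an integer matrix $A$ of full row rank, and let $g$ be elementary. The columns of $A$ at which $g$ vanishes span a hyperplane. If $A_J$ is a basis chosen among them, then $g$ is proportional to $(\det[A_J,A_j])_j$. So $g$ is a multiple of an integer vector whose nonzero entries are, up to sign, maximal minors of $A$.

\section{System Model and Problem Statement}
\subsection{Power network model}
The network is connected and has $n\ge2$ buses and $l$ lines. Put $N=n+l$. Let $C$ be its incidence matrix, $B$ the diagonal matrix of susceptances $B_e>0$, $X_e=1/B_e$ the reactances, and $L=CBC^T$. The swing equations are
\begin{equation}\label{swing}
\dot\theta=\omega,\qquad M\dot\omega=p-d-D\omega-L\theta .
\end{equation}
Here $p$ is the uncontrollable injection, $d$ is the controllable load, and $M\ge0$ and $D>0$ are diagonal.

Let $P=BC^T\theta$ be a vector of line flows. All lines leaving a superlevel set of $\theta$ carry power outward, so $|P_e|\le\|CP\|_1$. Consequently,
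\begin{equation}\label{ptdf}
\|BC^TL^\dagger\|=\|L^\dagger CB\|\le\sqrt{nl}\le N/2 .
\end{equation}

\subsection{Problem statement}
The OLC problem is
\begin{equation}\label{olc}
\begin{aligned}
\min_{d,P}\ &\textstyle\sum_i f_i(d_i)\\
\text{s.t. }&d+CP=p,\quad P\in\operatorname{range}(BC^T),\quad \underline P\le P\le\overline P ,
\end{aligned}
\end{equation}
where $\underline P_e<\overline P_e$, and limits may be infinite.

\textbf{\emph{Assumption 1}} (Costs): $f_i=f_{i,0}+f_{i,1}+f_{i,2}$. The term $f_{i,0}$ is $\beta$-strongly convex with $\beta>1$ and has an $\ell$-Lipschitz derivative. The term $f_{i,1}$ is the indicator of a closed interval $\Omega_i$. The term $f_{i,2}$ is convex and piecewise linear with finitely many kinks.

\textbf{\emph{Assumption 2}} (Feasibility): Problem \eqref{olc} is feasible.

An uncontrollable bus has $\Omega_i=\{0\}$ and $f_{i,2}=0$. The \emph{breakpoints} of a load are its kinks and finite capacity limits. Those of a line are its finite limits.

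Write $x=(d,P)$, $y=(\mu,\nu)$ and $w=(x,y)$, where $\mu$ contains the nodal prices and $\nu$ the congestion prices. Let
\[
Y=\{(\mu,\nu):L\mu=CB\nu\}.
\]
The optimality conditions consist of two groups:
\begin{itemize}
\item \emph{Network laws:} $d+CP=p$, $P\in\operatorname{range}(BC^T)$, and $y\in Y$.
\item \emph{Device laws:} $y_j\in\partial h_j(x_j)$ for all $j$. Here $h_j=f_j$ for a bus, and $h_j$ is the indicator of $[\underline P_j,\overline P_j]$ for a line.
\end{itemize}
A point satisfying both is an \emph{operating point} for $p$. The constraints are polyhedral and the cost is strongly convex. Hence the operating points form a nonempty set $\cO_p=\{x^*\}\times Y^*$, with $Y^*$ closed and convex.

For any $w$, let $\hat w$ be a nearest point satisfying the network laws, and let $\tilde w$ be a nearest point satisfying the device laws. The \emph{residual} is
\[
r(w,p)=\|w-\hat w\|+\|w-\tilde w\| .
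\]
The network laws imply $\langle x,y\rangle=\langle\mu,p\rangle$. So two points satisfying them for $p$ and $p'$ obey Tellegen's identity
\begin{equation}\label{tellegen}
\langle x-x',y-y'\rangle=\langle\mu-\mu',p-p'\rangle .
\end{equation}

\subsection{Price leverage}
For a set $\cA$ of lines, let
\[
\cU_\cA=\{\mu:(\mu,\nu)\in Y\text{ for some $\nu$ supported on }\cA\}.
\]
These are the price patterns that can occur when only lines in $\cA$ are congested. A set $\cF$ of buses \emph{determines} $\cU_\cA$ if $\mu\mapsto\mu_\cF$ is injective on $\cU_\cA$.

\begin{definition}
The \emph{price leverage} of the network is
\[
\chi=\max\Big\{\frac{\|\mu\|}{\|\mu_\cF\|}:\ \cF\text{ determines }\cU_\cA,\ 0\ne\mu\in\cU_\cA\Big\},
\]
where the maximum is over $\cA$, $\cF$ and $\mu$.
\end{definition}

One should think of $\cF$ as the marginal loads, with all other loads held at breakpoints. The number $\chi$ depends only on the graph and the reactances. Define also
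\[
\tau=\sum_{\text{spanning trees }\mathcal T}\ \prod_{e\notin\mathcal T}X_e ,
\]
which is the number of spanning trees when all reactances are one.

\begin{proposition}\label{pr:chi}
1) A radial network has $\chi=\sqrt n$.

2) If the network is radial or has integer reactances, every elementary vector of $Y$ is a multiple of an integer vector with entries in $[-\tau,\tau]$. Moreover, $\chi\le n\tau$.

3) For integers $m\ge1$ and $h\ge2$, there is a chain of $m$ triangles with reactances in $\{1,h-1\}$, $\tau=(h+1)^m$ and $\chi\ge h^m$. For $h=2$ the reactances are one and $\chi^2\ge2^{n-1}$. For $h\ge m$ one has $\chi\ge\tau/\mathrm e$.
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Dissipative Controllers}
\subsection{Definition}
Consider a closed loop $\dot z=F(z,p)$ with constant $p$, solutions defined for all $t\ge0$, and a continuous output $w(z)=(d,P,\mu,\nu)$.

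\begin{definition}\label{df:diss}
Let $K\ge1$. The loop is \emph{$K$-dissipative} if there are a function $\rho(z,p)\ge0$ and, for every $p'$ and every $w'\in\cO_{p'}$, a storage function $S_{w'}(z)$ with the following properties, where $\delta=\|p-p'\|$.

(D1) $\|w-w'\|^2\le KS_{w'}$.

(D2) Along solutions, $S_{w'}$ is locally absolutely continuous, and almost everywhere
\[
\dot S_{w'}\le-\frac{\rho^2+\|d-d'\|^2}{K}+K\delta\big(\sqrt{S_{w'}}+\delta\big).
\]

(D3) If $\rho\le1/K$, then $r(w,p)\le K\rho$ and
\[
S_{w'}\le K(\|w-w'\|^2+\rho^2).
\]

(D4) Some state $z$ has $w(z)=w'$ and $\rho(z,p')=0$. Such a state is \emph{at rest} at $w'$.
\end{definition}

Condition (D2) is the usual Lyapunov inequality of primal-dual control, with a supply term for a mismatched injection. Condition (D3) says that the internal states cannot hide a large error. No communication pattern is imposed, so the lower bounds below also apply to centralized controllers in the class. A \emph{step response from $w^0$} is a solution that starts at rest at an operating point $w^0$ of some injection and is driven by $p$.

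\begin{lemma}\label{lm:drift}
For every $w'\in\cO_{p'}$, a step response from $w^0$ satisfies
\[
\|w(t)-w'\|\le K\|w^0-w'\|+K^{3/2}\|p-p'\|(1+t).
\]
\end{lemma}
\begin{IEEEproof}
By (D3) for the old injection, $S_{w'}\le K\|w^0-w'\|^2$ at $t=0$. By (D2), the derivative of $(S_{w'}+\delta^2)^{1/2}$ is at most $K\delta$. Integrate and use (D1).
\end{IEEEproof}

\subsection{DPPD Algorithm}
Let $\hat\theta$ be the virtual angles, $P=BC^T\hat\theta$ the virtual flows, and $\nu=\nu^+-\nu^-$. Multipliers of infinite limits are omitted. Set
\begin{align*}
u_1&=p-d-D\omega-CQ,&\bar\omega&=\omega+u_1,\\
u_2&=p-d-CP,&\bar\mu&=\mu+u_2,\\
\bar\nu^+&=(\nu^++P-\overline P)_+,&\bar\nu^-&=(\nu^-+\underline P-P)_+ .
\end{align*}
With $\kappa\in(0,1)$ and the stepsizes analyzed in \cite{dppd}, DPPD reads
\begin{equation}\label{dppd}
\begin{aligned}
\dot\eta&=\mathbf{prox}_{f_2}(d-\kappa\eta)-d,\\
\dot d&=\mathcal P_\Omega(d-\nabla f_0(d)+\kappa\eta+\bar\omega+\bar\mu)-d,\\
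\dot{\hat\theta}&=CB(C^T\bar\mu-\bar\nu^++\bar\nu^-),\\
\dot\mu&=u_2/2,\qquad\dot\nu^\pm=(\bar\nu^\pm-\nu^\pm)/2,\\
\dot Q&=C^T\bar\omega,\qquad\dot\omega=u_1/2 .
\end{aligned}
\end{equation}
The last line is a proportional-derivative modification of the network equations. We therefore also consider the \emph{physical variant}. In it, that line is replaced by \eqref{swing}, and $\bar\omega$ is replaced by $\gamma\omega$ with $0<\gamma\le\min_iD_i$.

\begin{proposition}\label{pr:dppd}
Let Assumption 1 hold. Suppose that $\varsigma\in(0,1]$ is a lower bound on each $\overline P_e-\underline P_e$ and on the distance between any kink and any capacity limit of the same load. Let $b$ bound the absolute slopes of $f_{i,2}$ at the buses that have a finite capacity limit. Then DPPD is $K$-dissipative with $\rho=\|\dot z\|$, where $K$ is polynomial in $N$, $\ell$, $b$, $1/\varsigma$, $1/\kappa$, $1/(1-\kappa)$, and the largest of $B_e^{\pm1}$ and $D_i^{\pm1}$. The physical variant is also $K$-dissipative, with $K$ polynomial in these parameters, $1/\gamma$, and $M_i^{\pm1}$ for $M_i>0$.
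\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{Convergence Analysis}
\subsection{Error Bound}
Consider the finitely many numbers
\begin{equation}\label{sigma}
\sum_{j:\,g_j\ne0}g_j(\xi_j-x_j^*),
\end{equation}
where $g$ is a unit elementary vector of $Y$ and each $\xi_j$ is a breakpoint of coordinate $j$. Let $\sigma>0$ be the minimum of $1$ and the positive numbers among them. This margin will affect the initial transient, but not the rate.

Suppose that $p$ and all breakpoints are integers, and that the network is radial or has integer reactances. Since $\langle g,x^*\rangle=\langle g_\mu,p\rangle$, where $g_\mu$ is the bus part of $g$, Proposition \ref{pr:chi} gives
\begin{equation}\label{sigmaint}
\sigma\ge1/(\sqrt N\,\tau).
\end{equation}

\begin{lemma}\label{lm:eb}
Under Assumptions 1 and 2, let $e=\|d-d^*\|+r(w,p)$. If $2Ne<\sigma$, then $\dist(w,\cO_p)\lesssim\chi e$, with a factor polynomial in $N$, $\ell$ and $\max B_e/\min B_e$.
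\end{lemma}
\begin{IEEEproof}
\emph{Step 1: entries of elementary vectors.} Let $g=(g_\mu,g_\nu)$ be a unit elementary vector with $g_i\ne0$ at a bus $i$. Let $\cA$ be the support of $g_\nu$. Let $\cF$ consist of $i$ and the buses where $g$ vanishes. By minimality of the support, $\cF$ determines $\cU_\cA$. Hence $\|g_\mu\|\le\chi|g_i|$.

The set $\cA$ contains no cycle, since a cycle supports a vector $(0,\nu)\in Y$. So $Bg_\nu$ is a flow on a forest with divergence $Lg_\mu$. Its entries are at most $\|Lg_\mu\|_1$ in absolute value, and thus $1\lesssim\|g_\mu\|$. We obtain a number $\chi_1\lesssim\chi$ such that every nonzero bus entry of a unit elementary vector has absolute value at least $1/\chi_1$.

\emph{Step 2: decomposition.} By \eqref{ptdf},
\[
\|\tilde d-d^*\|\le e,\qquad\|\tilde x-x^*\|\le2Ne<\sigma .
\]
Define
\[
\check y=\big(\hat\mu+L^\dagger CB(\tilde\nu-\hat\nu),\ \tilde\nu\big)\in Y .
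\]
This vector agrees with $\tilde y$ on the lines, and $\|\check y-\tilde y\|\le Ne$. Let $y^*=\mathcal P_{Y^*}(\check y)$. Write $\check y-y^*$ as a sum of at most $N$ conforming terms $ag$, with $a>0$ and $g$ a unit elementary vector. It suffices to show $a\lesssim\chi e$ for each term.

\emph{Step 3: one term.} Let $0<\alpha<a-\chi_1Ne$. For every $j$ in the support of $g$, conformity and Step 1 show that $y_j^*+\alpha g_j$ lies strictly between $y_j^*$ and $\tilde y_j$. Hence it belongs to $\partial h_j(x_j(\alpha))$ for some $x_j(\alpha)$ between $x_j^*$ and $\tilde x_j$. All terms of
\[
\phi(\alpha)=\sum_{j:\,g_j\ne0}g_j\big(x_j(\alpha)-x_j^*\big)
\]
are nonnegative, and $\phi(\alpha)\le\|\tilde x-x^*\|<\sigma$.

If $\phi(\alpha)=0$, then $y^*+\alpha g\in Y^*$. This contradicts the choice of $y^*$, because $\langle g,\check y-y^*\rangle>0$. Thus $0<\phi(\alpha)<\sigma$. By the definition of $\sigma$, some $x_j(\alpha)$ is not a breakpoint.

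If $j$ is a line, this forces $y_j^*+\alpha g_j=0$, which holds for at most one $\alpha$. If $j$ is a bus, then $y_j^*+\alpha g_j=f_j'(x_j(\alpha))$, and $f_j'$ is $\ell$-Lipschitz between consecutive breakpoints. The set of such $\alpha$ has measure at most $\chi_1\ell|\tilde d_j-d_j^*|$. These sets cover the whole range of $\alpha$, so
\[
a\le\chi_1Ne+\chi_1\ell\|\tilde d-d^*\|_1\lesssim\chi e .
\]
\end{IEEEproof}

\subsection{Convergence Rate}
\begin{theorem}\label{th:rate}
Fix any network.

1) Under Assumptions 1 and 2, every solution of a $K$-dissipative loop satisfies
\begin{equation}\label{upper}
\dist(w(t),\cO_p)^2\le KS_0\exp\Big(\frac{S_0}{\sigma^2}-\frac tT\Big),
\end{equation}
where $S_0=\inf_{w^*\in\cO_p}S_{w^*}(z(0))$ and $T\lesssim K^4\chi^2$. The hidden factor is polynomial in $N$, $\ell$ and $\max B_e/\min B_e$.

2) There are line limits and costs of the form $d_i^2+c_id_i+b_i|d_i|$, with $b_i\in\{0,1\}$, for which $p=0$ has a unique operating point $w^*$ and the following holds. There are operating points $w^0\ne w^*$ arbitrarily close to $w^*$ such that, for every $K$-dissipative loop, the step response from $w^0$ satisfies
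\begin{equation}\label{lower}
\|w(t)-w^*\|\ge\tfrac12\|w^0-w^*\|\quad\text{if }1+t\le\chi^2/K^{3/2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
1) Let $S(t)=\inf_{w^*\in\cO_p}S_{w^*}(z(t))$ and $\varphi^2=\rho^2+\|d-d^*\|^2$. All operating points for $p$ share $d^*$, so (D2) gives
\[
S(t_2)\le S(t_1)-\frac1K\int_{t_1}^{t_2}\varphi^2\,dt\qquad(t_1\le t_2).
\]
Suppose that $\varphi\le\sigma/(5KN)$. Then (D3) gives $e\le2K\varphi$, so Lemma \ref{lm:eb} applies. A second use of (D3) gives $S\lesssim K^3\chi^2\varphi^2$. Otherwise $\varphi^2\ge\sigma^2/(5KN)^2$.

Thus $S$ is nonincreasing, and $\dot S\le-\min(S,\sigma^2)/T$ almost everywhere for some $T\lesssim K^4\chi^2$. While $S>0$, the nonincreasing function $\ln S+S/\sigma^2$ therefore has derivative at most $-1/T$ almost everywhere. Integration and (D1) yield \eqref{upper}.

2) Let $\cA$, $\cF$ and a unit vector $\mu\in\cU_\cA$ attain $\chi$. Removing from $\cA$ a line that lies on a cycle of $\cA$ does not change $\cU_\cA$. So we may assume that $\cA$ is a forest. Let $\nu$ be supported on $\cA$ with $(\mu,\nu)\in Y$, and let $E$ be the coordinate projection on $\cF$. The vector $\mu$ minimizes $\mu^TE\mu$ on the unit sphere of $\cU_\cA$. Hence
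\begin{equation}\label{eigen}
\mathcal P_{\cU_\cA}(E\mu)=\chi^{-2}\mu .
\end{equation}

Give the lines in $\cA$ the limits $[-1,0]$, and leave the other lines and all loads unlimited. Let $\nu^*$ be the indicator vector of $\cA$, and put $\mu^*=L^\dagger CB\nu^*$. Take $c_i=\mu_i^*$, with $b_i=0$ on $\cF$ and $b_i=1$ elsewhere. Then $w^*=(0,0,\mu^*,\nu^*)$ is an operating point for $p=0$. It is unique because $\cF$ determines $\cU_\cA$ and $\cA$ is a forest.

For $\epsilon>0$, define
\begin{gather*}
d^0=\tfrac\epsilon2E\mu,\qquad p^0=\tfrac\epsilon2\chi^{-2}\mu,\\
P^0=BC^TL^\dagger(p^0-d^0),\qquad y^0=y^*+\epsilon(\mu,\nu).
\end{gather*}
By \eqref{eigen}, $p^0-d^0$ is orthogonal to $\cU_\cA$. This space contains $\mathbf 1$ and the columns of $L^\dagger CB$ indexed by $\cA$. Therefore $d^0+CP^0=p^0$, and $P^0$ vanishes on $\cA$. The device laws hold for small $\epsilon$, so $w^0\in\cO_{p^0}$. Also $\|w^0-w^*\|\ge\epsilon$. Lemma \ref{lm:drift} with $w'=w^0$ gives
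\[
\|w(t)-w^0\|\le K^{3/2}\frac{\epsilon}{2\chi^2}(1+t)\le\frac\epsilon2
\]
on the stated interval. This proves \eqref{lower}.
\end{IEEEproof}

\begin{corollary}
Under Assumption 2 and the hypotheses of Proposition \ref{pr:dppd}, DPPD and its physical variant converge exponentially from every initial state, and $\omega\to0$ at the same rate. Up to factors polynomial in the parameters of that proposition, their worst-case time constant is:

1) $\chi^2$ on each network, and hence polynomial on radial networks;

2) at most $\tau^2$ for integer reactances, where the exponent $2$ cannot be lowered;

3) at least $2^{n-1}$ on the chain of triangles with unit reactances.
\end{corollary}
\begin{IEEEproof}
Combine Theorem \ref{th:rate} with Propositions \ref{pr:chi} and \ref{pr:dppd}. In part 2 of the theorem, $S_0\le K\|w^0-w^*\|^2$. Letting $w^0\to w^*$ shows that any $T$ valid in \eqref{upper} is at least $(\chi^2K^{-3/2}-1)/\ln(4K^2)$. For sharpness in item 2, take $h=m$ in Proposition \ref{pr:chi}. Finally, the storage functions of Appendix B satisfy $\|\omega\|^2\lesssim S_{w^*}$.
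\end{IEEEproof}

\begin{remark}
The rate needs no Slater, rank or strict complementarity condition. The term $S_0/\sigma^2$ in \eqref{upper} accounts for the time that prices spend crossing dead zones. By \eqref{sigmaint}, it is at most $NS_0$ on a radial network with integer injections and breakpoints.
\end{remark}

\begin{remark}
A large leverage needs nonsmoothness, congestion and loops together. The ratio defining $\chi$ is $1$ when every bus is marginal. It is at most $\sqrt n$ when no line is congested, or when the network is radial.
\end{remark}

\section{Case Studies}
This section studies the complete transient on two explicit families of networks. Both studies are analytical.

\subsection{Test system}
A \emph{chain} has junction buses $0,\dots,J$ and load buses $a_1,\dots,a_J$, so $n=2J+1$. Cell $j$ is the triangle on $j-1$, $j$ and $a_j$, with unit susceptances. The graph is planar and has degree at most four. Bus $0$ has cost $d_0^2$ and capacity $|d_0|\le12$. The other junctions are uncontrollable, and the loads at the $a_j$ have no capacity limits. Power is injected only at the \emph{root} $J$, and $p$ now denotes this scalar injection.

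Let $s_0=d_0$, and let $s_j$ be the power entering cell $j$ from junction $j$. At an operating point, $d_{a_j}=s_j-s_{j-1}$ and $s_J=p$. Moreover, $C^T\mu-\nu$ is a circulation, so it is constant around each triangle. Every cell has exactly one rated line and is of one of two types.

\emph{Halving cell:} The load has cost $d^2$, and the line from $j$ to $a_j$ has limits $\pm1$. On this line,
\begin{equation}\label{halfflow}
P=\tfrac13(2s_j-s_{j-1}),\qquad\nu=\tfrac32(\mu_j-\mu_{a_j}).
\end{equation}
Since $\mu_{j-1}=(\mu_j+\mu_{a_j})/2$ and $\mu_{a_j}=2d_{a_j}$,
\begin{equation}\label{half}
\mu_{j-1}=\mu_j/2+d_{a_j}.
\end{equation}

\emph{Folding cell:} The load has cost $d^2+b|d|$, and the line from $j$ to $j-1$ has limits $\pm9$. Here $\mu_{a_j}=(\mu_j+\mu_{j-1})/2$, and on the rated line
\begin{equation}\label{foldflow}
P=\tfrac13(s_j+s_{j-1}),\qquad\nu=3(\mu_j-\mu_{a_j}).
\end{equation}

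Starting from bus $0$, the chain $\mathcal G(k,m)$ has $k$ blocks followed by $m$ halving cells. Block $i$ is a folding cell with $b=b_i=12^{i+2}$, followed by two halving cells. Thus $J=3k+m$.

If $|s|\le12$ at the inner end of a block, the ratings give the bounds $39$, $21$ and $12$ at its next three junctions. By induction, $|s_{3i}|\le12$ for $0\le i\le k$, and all loads satisfy $|d_{a_j}|\le60$.

In a folding cell, write $\mu_{a_j}=2d_{a_j}+\xi$ with $\xi\in b\,\partial|d_{a_j}|$. If $\nu>0$, then $P=9$, so $d_{a_j}=27-2s_{j-1}\ge3$ and $\xi=b$. Likewise, $\nu<0$ forces $\xi=-b$. Since $\mu_j-2d_{a_j}=\xi+\nu/3$, it follows that $\xi=\mathcal P_{[-b,b]}(\mu_j-2d_{a_j})$. Hence
\begin{equation}\label{fold}
\mu_{j-1}=Z_b(\mu_j-2d_{a_j})+2d_{a_j},
\end{equation}
where $Z_b(u)=2\mathcal P_{[-b,b]}(u)-u$. The map $Z_b$ is $1$-Lipschitz. It sends each third of $[-3b,3b]$ affinely onto $[-b,b]$.

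For $\lambda\in\R$, minimize $\sum_if_i(d_i)-\lambda p$ under the constraints of \eqref{olc}, with $p$ free. The minimizer and its multipliers give an injection $p(\lambda)$ and an operating point $w[\lambda]$ with root price $\mu_J=\lambda$. By \eqref{tellegen}, any two operating points satisfy
\begin{equation}\label{mono}
(\mu_J-\mu_J')(p-p')\ge2\|d-d'\|^2 .
\end{equation}

The next lemma shows that a point with small residual is close to the curve $\lambda\mapsto w[\lambda]$, with only a polynomial loss.

\begin{lemma}\label{lm:tube}
There is $H=O(n^2)$, $H\ge1$, with the following property on every $\mathcal G(k,m)$. If $r(w,p)\le1/H$, then for some $\lambda$,
\[
\|w-w[\lambda]\|+|p-p(\lambda)|\le H\,r(w,p).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Slow decay after a step}
In $\mathcal G(0,m)$, every cost is $d^2$ and every rating is $1$.

\begin{theorem}\label{th:sqrt}
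There is an absolute constant $c>0$ with the following property. On $\mathcal G(0,m)$, the step response of any $K$-dissipative loop from $w^0=0$ to the strictly feasible injection $p=3$ satisfies
\[
\rho(t)\ge\frac{c\,2^{-m}}{n^2K}\qquad\text{whenever}\quad1+t\le\frac{c\,4^m}{n^2K^3}.
\]
\end{theorem}
\begin{IEEEproof}
For $|\epsilon|\le1$, the choice $s_j=3+\epsilon2^{-j}$ puts every rated line at its upper limit. It is feasible for the injection $3+\epsilon2^{-m}$. Scaling down the case $\epsilon=1$ shows that $p=3$ is strictly feasible. The case $\epsilon=0$ has cost $9$.

For $\epsilon=-1$, we have $\mu_0=4$ and $d_{a_j}=2^{-j}$. Then \eqref{half} gives
\[
2^{-j}\mu_j=4-2\sum_{i=1}^j4^{-i}>3 .
\]
The multipliers in \eqref{halfflow} are positive, so this is an operating point with root price above $3\cdot2^m$. For $1\le\lambda\le2^{m+1}$, relation \eqref{mono} and the definition of $w[\lambda]$ now give
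\begin{equation}\label{two}
3-p(\lambda)\ge2^{-m},\qquad\|d[\lambda]\|^2+\lambda(3-p(\lambda))\le9 .
\end{equation}
In particular, $\|d[\lambda]\|\le3$. Then \eqref{ptdf}, \eqref{halfflow} and \eqref{half} give $\|w[\lambda]\|=O(n\lambda)$.

Apply Lemma \ref{lm:drift} with $w'=w[\lambda]$ and $\lambda=\sqrt{1+t}$. Since $|3-p(\lambda)|\le9/\lambda$,
\[
\|w(t)\|=O\big(nK^{3/2}\sqrt{1+t}\big).
\]
For small $c$, the root price is therefore at most $2^m$ on the stated interval.

Suppose that $\rho(t)<2^{-m}/(HK)$ at such a time. By (D3) and Lemma \ref{lm:tube}, some $\lambda\le2^m+1$ has $|3-p(\lambda)|<2^{-m}$. This contradicts \eqref{two}, because $p(\cdot)$ is nondecreasing.
\end{IEEEproof}

\begin{remark}
For DPPD with fixed $D_i$ and $\kappa$, the constant $K$ is polynomial in $n=2m+1$. At the end of the interval, $\|\dot z(t)\|\ge t^{-1/2}/(\ln t)^{O(1)}$, and the same lower bound holds at all earlier times. Hence no estimate $\min_{t'\le t}\|\dot z(t')\|\le n^{O(1)}t^{-a}$ with $a>1/2$ holds on this family.
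\end{remark}

\subsection{Exponentially many load swings}
We say that load $0$ makes $q$ \emph{full swings} if there are times $t_0<\dots<t_q$ at which $d_0$ is alternately at least $11.9$ and at most $-11.9$.

\begin{theorem}\label{th:swing}
Let $k\ge3$ and $m\ge0$. On $\mathcal G(k,m)$ there are strictly feasible injections $p^0$ and $p$ with $|p-p^0|\le24\cdot2^{-m}$, and a point $w^0\in\cO_{p^0}$, such that load $0$ makes at least $3^{k-2}$ full swings along:

1) every continuous path $w(t)$ from $w^0$ that approaches $\cO_p$ and satisfies $r(w(t),p)\le1/(10H)$ for all $t$;

2) the step response from $w^0$ of every $K$-dissipative loop with $2^m\ge3840\,K^6H^2$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the curve of operating points.} Put $\Phi_i(u)=Z_{b_i}(u/4)$. By \eqref{half}, \eqref{fold} and $|d_{a_j}|\le60$, an operating point with root price $\lambda$ satisfies
\[
|\mu_{3k}-2^{-m}\lambda|\le120,\qquad|\mu_{3i-3}-\Phi_i(\mu_{3i})|\le330 .
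\]
Each $\Phi_i$ is $\frac14$-Lipschitz, so
\begin{equation}\label{ideal}
|\mu_0-\Phi_1\circ\dots\circ\Phi_k(2^{-m}\lambda)|\le440 .
\end{equation}

The map $\Phi_i$ sends each third of $[-12b_i,12b_i]$ affinely onto $[-b_i,b_i]$, and $b_i=12b_{i-1}$. Let $q=3^{k-1}$. Divide the interval $2^m[4b_k,12b_k]$ evenly by points $\lambda_0<\dots<\lambda_q$. At these points the composition in \eqref{ideal} alternates between $1728$ and $-1728$. Since $d_0=\mathcal P_{[-12,12]}(\mu_0/2)$, we obtain:

(A) Every operating point with root price within $1$ of $\lambda_i$ has $d_0=\pm12$, with the sign alternating in $i$.

If $\lambda\ge\lambda_0-1$, each of the outer $m$ cells has $\mu_j\ge8b_k-121>120\ge\mu_{a_j}$. By \eqref{halfflow} its rated line is at the upper limit, so $p(\lambda)=3+2^{-m}(s_{3k}-3)$. Therefore:

(B) If $\lambda,\lambda'\ge\lambda_0-1$, then $|p(\lambda)-p(\lambda')|\le\delta:=24\cdot2^{-m}$.

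Choose $w^0=w[\lambda_{q/3}]$, $p^0=p(\lambda_{q/3})$ and $p=p(\lambda_{q-1})$. By (A) and \eqref{mono}, both injections lie in $[0,p(\lambda_q))$. Scaling down the dispatch at $\lambda_q$ shows that they are strictly feasible.

The operating points for $p$ form a convex set and share one dispatch. By (A), their root prices all exceed $\lambda_{q-2}+1$. In both cases of the theorem, $w(t)$ approaches $\cO_p$; in case 2 this follows from Theorem \ref{th:rate}. So there is a first time $t^*$ at which $\mu_J(t)$ equals $\lambda_0$ or $\lambda_{q-2}$. By then it has crossed at least
\[
\min(q/3,\ 2q/3-2)=3^{k-2}
\]
consecutive intervals of the partition. In view of (A), it remains to prove that
\begin{equation}\label{close}
\inf_\lambda\|w(t)-w[\lambda]\|\le1/10\qquad(0\le t\le t^*).
\end{equation}
In case 1 this is Lemma \ref{lm:tube}.

\emph{Step 2: a dissipative loop stays near the curve.} Put $\varrho=1/(10\sqrt K)$. The condition on $m$ gives $\delta\le\varrho/(16K^5H^2)$. Write $S_\lambda$ for $S_{w[\lambda]}$. Call a time \emph{good} if $S_\lambda\le\varrho^2/4$ for some $\lambda\ge\lambda_0-1$. Time $0$ is good.

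Start from a good time and keep its $\lambda$. As long as $S_\lambda\le\varrho^2$, condition (D1) gives \eqref{close}. Suppose that $S_\lambda$ reaches $\varrho^2$ by time $t^*$. Before it first does so, there is a time $t_1$ at which (D2) holds, $\varrho^2/2\le S_\lambda\le\varrho^2$, and $\dot S_\lambda>0$. By (B),
\[
\rho(t_1)^2\le2K^2\delta\varrho\le\frac{\varrho^2}{8K^3H^2}.
\]
Thus (D3) and Lemma \ref{lm:tube} apply at $t_1$. They give $\lambda'$ with $\|w-w[\lambda']\|\le HK\rho\le1/10$. In particular, $\lambda'\ge\lambda_0-1$. Using (D3) again,
\[
S_{\lambda'}\le2K^3H^2\rho^2\le\varrho^2/4 .
\]
So $t_1$ is good. While $S_\lambda\le\varrho^2$ we have $\dot S_\lambda\le2K\delta\varrho$. Hence $t_1$ is at least $\varrho/(8K\delta)$ later than the previous good time. Finitely many repetitions cover $[0,t^*]$, which proves \eqref{close}.
\end{IEEEproof}

\begin{remark}
No bus of $\mathcal G(k,m)$ has both a kink and a capacity limit. For fixed $D_i$, $M_i$, $\kappa$ and $\gamma$, the constant $K$ of Proposition \ref{pr:dppd} is therefore polynomial in $n$ and independent of the $b_i$. One may take $m=O(\ln k)$, which gives $2^{\Omega(n)}$ full swings for DPPD and for its physical variant. Taking $m=k$ covers every $K\le2^{k/7}$ when $k$ is large.
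\end{remark}

\begin{remark}
The number of swings does not change when time is reparametrized. Multiplying the vector field by a state-dependent or time-dependent scalar gain therefore cannot remove them. Along any such path, a load with a fixed ramp limit needs exponential time.
\end{remark}

\section{Conclusion}
For linearized networks and costs satisfying Assumption 1, dissipative load controllers converge exponentially, and their worst-case time constant is $\chi^2$ up to polynomial factors. This gives DPPD a linear rate, with a polynomial time constant on radial networks. On meshed networks, both the settling time and the number of load swings can be exponential in the number of buses. The lower bounds are worst-case statements, and the bound on swings uses exponentially spread cost coefficients. They do not restrict controllers outside Definition \ref{df:diss} that allow a large transient residual, or controllers whose constant $K$ is exponentially large at a sufficient rate.

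\section*{Appendix}
\subsection{Proof of Proposition \ref{pr:chi}}
1) On a tree, $L\mu=CB\nu$ means $\nu=C^T\mu$. So $\cU_\cA$ consists of the vectors that are constant on each component left after deleting $\cA$. A determining set meets every component, and the ratio is at most $\sqrt n$. Equality holds for $\cA=\emptyset$ and $|\cF|=1$.

2) Let $\Xi$ be a fundamental cycle matrix and $X=B^{-1}$. The space $Y$ is the orthogonal complement of $\{(-L\theta,BC^T\theta)\}$. Hence it is the row space of
\[
A=\begin{bmatrix}I&C\\0&\Xi X\end{bmatrix},
\]
where the lower rows are absent for a tree.

Expand a maximal minor of $A$ along the lower rows. A maximal minor of $\Xi$ is $\pm1$ if its columns are the complement of a spanning tree, and is zero otherwise. All minors of $[I,C]$ lie in $\{0,\pm1\}$. So every maximal minor of $A$ is an integer in $[-\tau,\tau]$. Section II-B gives the first claim.

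Now let $\cF$ determine $\cU_\cA$. Decompose $(\mu,\nu)\in Y$, with $\nu$ supported on $\cA$, into conforming elementary vectors. Each term $g$ with $g_\mu\ne0$ has a nonzero entry in $\cF$, so $\|g_\mu\|_\infty\le\tau\|g_\cF\|_1$. By conformity, $\|\mu\|_\infty\le\tau\|\mu_\cF\|_1$. Hence $\chi\le n\tau$.

3) Use the graph of Section VI-A with $J=m$. Give the lines between junctions reactance $h-1$, and all other lines reactance $1$. Then $\tau=(h+1)^m$. Let $\cA$ consist of the lines from $j$ to $a_j$, and let $\cF=\{0,a_1,\dots,a_m\}$. Since $B(C^T\mu-\nu)$ is constant around each triangle, $\cU_\cA$ is defined by
\[
\mu_j-\mu_{a_j}=h(\mu_{j-1}-\mu_{a_j}),\qquad j=1,\dots,m .
\]
So $\cF$ determines it. The choice $\mu_0=1$ and $\mu_{a_j}=0$ gives $\mu_m=h^m$. Finally, $(1+1/h)^m\le\mathrm e$ for $h\ge m$.

\subsection{Proof of Proposition \ref{pr:dppd}}
\emph{1) Storage function.} We use the Lyapunov construction of \cite{dppd} and verify the inequalities needed here. Let $v=(d,\hat\theta,Q)$ and $\pi=(\omega,\mu,\nu^+,\nu^-)$. Put $R=\operatorname{diag}(D,0,0,0)$ and
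\[
Gv=(-d-CQ,\ -d-L\hat\theta,\ BC^T\hat\theta,\ -BC^T\hat\theta).
\]
Then $\bar\pi=\pi+2\dot\pi$ is the projection of $\pi-R\pi+Gv+(p,p,-\overline P,\underline P)$ on the cone $\{\nu^\pm\ge0\}$. The function $\Psi=f_0(d)+\frac12\|\bar\pi\|^2$ is convex, with Lipschitz gradient
\[
\nabla_v\Psi=\nabla f_0+G^T\bar\pi,\qquad\nabla_\pi\Psi=(I-R)\bar\pi .
\]
Vectors in the $d$-block are padded with zeros. The vector $v+\dot v$ is the projection of $v-\nabla_v\Psi+\kappa\eta$ on $\{d\in\Omega\}$.

Given $w'\in\cO_{p'}$, write $\mu'=\nabla f_0(d')+\xi'+\zeta'$, with $\xi'\in\partial f_2(d')$ and $\zeta'\in\partial f_1(d')$. Define an equilibrium $z'$ by $\eta'=-\xi'/\kappa$, $\omega'=0$, $\nu'^\pm=(\pm\nu')_+$, $BC^T\hat\theta'=P'$ and $CQ'=CP'$. This proves (D4). The mean of $\hat\theta$ and the component of $Q$ in $\ker C$ are conserved, and we choose $z'$ to match them.

Let $\Delta$ denote deviations from $z'$. With $\Psi$ evaluated at the injection $p'$, set
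\begin{align*}
S_{w'}={}&\Psi(z)-\Psi(z')-\nabla\Psi(z')^T\Delta z+\tfrac12\|\Delta v\|^2+\tfrac12\|\Delta\pi\|^2\\
&+\tfrac32\Delta\pi^TR\Delta\pi-\kappa\Delta d^T\Delta\eta+\tfrac\kappa2\|\Delta\eta\|^2 .
\end{align*}
Since $\kappa\in(0,1)$, we have $\|\Delta z\|^2\lesssim S_{w'}\lesssim\|\Delta z\|^2$ and $\|\nabla S_{w'}\|\lesssim\|\Delta z\|$. This gives (D1).

\emph{2) Dissipation.} First let $p=p'$. Monotonicity of the two normal cones and of $\partial f_2$ gives
\begin{align*}
\langle\kappa\Delta\eta-\Delta\nabla_v\Psi-\dot v,\ \Delta v+\dot v\rangle&\ge0,\\
\langle G\Delta v-R\Delta\pi-2\dot\pi,\ \Delta\pi+2\dot\pi\rangle&\ge0,\\
\langle-\kappa\Delta\eta-\dot\eta,\ \Delta d+\dot\eta\rangle&\ge0 .
\end{align*}
Add the three left sides to $\dot S_{w'}$ and use $\Delta\bar\pi=\Delta\pi+2\dot\pi$. The result is
\begin{align*}
\dot S_{w'}\le{}&-\|\dot v\|^2-2\dot\pi^T(I+R)\dot\pi-\omega^TD\omega-\|\dot\eta\|^2\\
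&-\Delta d^T\Delta\nabla f_0-(1+\kappa)\dot\eta^T\Delta d\\
\le{}&-\tfrac{1-\kappa}2\big(\|F(z,p')\|^2+\|\Delta d\|^2\big).
\end{align*}
This holds at every state. Since $\|F(z,p)-F(z,p')\|\lesssim\delta$, condition (D2) follows with $\rho=\|F(z,p)\|$.

\emph{3) Residual.} Let $\rho<\varsigma/4$. Then $\|u_1\|,\|u_2\|\le2\rho$. The identities $C^T\omega=\dot Q-C^Tu_1$ and $\mathbf 1^TD\omega=\mathbf 1^T(u_2-u_1)$ give $\|\omega\|\lesssim\rho$. The $\hat\theta$-equation gives $\|L\mu-CB\nu\|\lesssim\rho$. So changes of size $\lesssim\rho$ in $d$ and $\mu$ restore the network laws.

On a line, $P_e-\overline P_e\le2\dot\nu_e^+$, with equality if $\bar\nu_e^+>0$. The same holds at the lower limit. Hence $\bar\nu_e^+$ and $\bar\nu_e^-$ are not both positive. Their difference satisfies the device law at a flow within $2\rho$ of $P_e$. It also follows that $|\Delta\nu_e^\pm|\le|\Delta\nu_e|+6\rho$.

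For the loads, \eqref{dppd} gives $\xi=-\kappa\eta-\dot\eta\in\partial f_2(d+\dot\eta)$ and a vector $\zeta\in\partial f_1(d+\dot d)$ with
\begin{equation}\label{split}
\|\mu-\nabla f_0(d)-\xi-\zeta\|\lesssim\rho .
\end{equation}
If $\zeta_i\ne0$ or $d_i+\dot\eta_i\notin\Omega_i$, then $d_i$ is within $\rho$ of a capacity limit. There $f_{i,2}$ is affine, so $\xi_i+\zeta_i$ is a subgradient of $f_{i,1}+f_{i,2}$ at $d_i+\dot d_i$. Otherwise it is a subgradient at $d_i+\dot\eta_i$. Thus $r(w,p)\lesssim\rho$.

\emph{4) Internal states.} We have $\|\Delta\hat\theta\|\lesssim\|\Delta P\|$. Also $\Delta Q\perp\ker C$ and $C\Delta Q=C\Delta P+u_2-u_1-D\omega$, which bounds $\Delta Q$. It remains to bound $\xi-\xi'$.

If $\zeta_i=\zeta_i'=0$, use \eqref{split}. Otherwise $d_i+\dot d_i$ or $d_i'$ is a capacity limit. In that case $\xi_i=\xi_i'$ when $|\Delta d_i|\le\varsigma/2$, and $|\xi_i-\xi_i'|\le2b\le4b|\Delta d_i|/\varsigma$ otherwise. Therefore $\|\Delta z\|\lesssim\|w-w'\|+\rho$, which completes (D3).

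\emph{5) Physical variant.} Delete $Q$ and $\omega$ from $v$ and $\pi$, and take $R=0$. Let $\psi$ be the zero-mean part of $\theta-\hat\theta$, and let $\Delta\theta=\theta-\hat\theta'$. Add to the storage function
\[
\tfrac\gamma2\big(\omega^TM\omega+\Delta\theta^TL\Delta\theta\big)+\epsilon\,\psi^TM\omega .
\]
Let $p=p'$. The first monotonicity inequality gains the term $\gamma\omega^T(\Delta d+\dot d)$. The first added term has derivative $-\gamma\omega^T(\Delta d+D\omega)$. Since $\gamma\le\min_iD_i$, their sum is at most $\frac12\|\dot d\|^2-\frac\gamma2\omega^TD\omega$. Also,
\[
\tfrac{d}{dt}\,\psi^TM\omega=\dot\psi^TM\omega+\psi^T(u_2-D\omega)-\psi^TL\psi ,
\]
where $\|\dot\psi\|\le\|\omega\|+\|\dot{\hat\theta}\|$.

Choose $\epsilon>0$ inverse polynomial and small enough. The storage function then remains comparable to the squared state deviation, modulo a common shift of $\theta$. By Young's inequality, it dissipates $\rho^2+\|\Delta d\|^2$ up to a polynomial factor, where
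\[
\rho=\|(\dot\eta,\dot v,\dot\pi)\|+\|\omega\|+\|\psi\| .
\]
At buses with $M_i=0$, the frequency is an affine function of the state and $p$. So the vector field and $\rho$ are Lipschitz in $p$, and (D2) follows as before. Steps 3 and 4 give (D3), since $\rho$ now bounds $\omega$ and $\psi$ directly.

\subsection{Proof of Lemma \ref{lm:tube}}
Write $r=r(w,p)$, so that $\|\hat w-\tilde w\|\le r$. The loads of $\hat w$ at uncontrollable buses and its multipliers on unrated lines have absolute value at most $r$. Hence the linear relations of each cell, including \eqref{halfflow}, \eqref{half} and \eqref{foldflow}, hold for $\hat w$ up to $O(r)$. So do the ratings. The flow bound contracts by a factor $4$ in each block, which gives $|\hat s_{3i}|\le12+O(r)$.

In a folding cell, $\tilde\nu>0$ now implies $\tilde d_{a_j}\ge3-O(r)>0$, provided $r$ is below an absolute constant. The case $\tilde\nu<0$ is symmetric. So $\tilde\xi=\tilde\mu_{a_j}-2\tilde d_{a_j}$ satisfies $\tilde\xi=\mathcal P_{[-b,b]}(\tilde\xi+\tilde\nu/3)$ exactly. The projection is nonexpansive, so \eqref{fold} also holds for $\hat w$ up to $O(r)$.

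Take $\lambda=\hat\mu_J$, and let $\Delta$ denote deviations from $w[\lambda]$. Then $\Delta\hat\mu_J=0$. Apply \eqref{half} and \eqref{fold} from the root inward. A halving cell halves the price error, and a folding cell does not enlarge it. Each cell adds $O(\|\Delta\tilde d\|+r)$. At least two of any three consecutive cells are halving cells. Hence all entries of $\Delta\hat y$ are $O(\|\Delta\tilde d\|+r)$. Together with \eqref{ptdf} and $p-p(\lambda)=\mathbf 1^T\Delta\hat d$, this gives
\begin{equation}\label{topdown}
\|\Delta\hat w\|=O\big(n(\|\Delta\tilde d\|+r)\big),
\end{equation}
where for the flows we used $|\Delta\hat P_e|\le2\|\Delta\hat d\|_1$.

The injections differ only at the root, where the prices agree. So \eqref{tellegen} gives $\langle\Delta\hat x,\Delta\hat y\rangle=0$. By the device laws,
\[
2\|\Delta\tilde d\|^2\le\langle\Delta\tilde x,\Delta\tilde y\rangle\le r\|\Delta\hat w\|+r^2 .
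\]
With \eqref{topdown}, this yields $\|\Delta\tilde d\|=O(nr)$. Therefore $\|\Delta\hat w\|$ and $|p-p(\lambda)|$ are both $O(n^2r)$, which proves the lemma.

\end{document}
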